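# The faces of a symmetric interval matrix on which eigenvalue bounds are attained

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which off-diagonal entries of an $n\times n$ symmetric interval matrix lie at an endpoint when the $k$th largest eigenvalue, $2\le k\le n$, is minimized. These entries form the *active graph* of the minimizer. We show that some minimizer always has an active graph that is generically globally rigid in $\mathbb R^{k-2}$, and that every such graph is active at the unique minimizer of some interval matrix. For $k\ge3$ it is therefore enough to search faces of dimension $(n-k)(n-k+3)/2$, and explicit examples show that no smaller dimension suffices. When all off-diagonal widths are positive, we determine exactly which graphs can be active at a local minimizer. In particular, no local minimizer is then interior, so the interior optimality conditions of Nerantzis and Adjiman apply only to $k=1$. Finally, for generic data, the active graph of every local minimizer has maximum likelihood threshold at least $k$ and at least $\binom k2$ edges. This count is also sharp.

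**Keywords:** interval matrix; eigenvalue bounds; optimality conditions; global rigidity; maximum likelihood threshold

**AMS Subject Classification:** 65G40; 15A18; 90C26; 52C25

## 1. Introduction

Bounds on individual eigenvalues of symmetric interval matrices are needed in vibration analysis and in deterministic searches for saddle points [13,15]. Each bound is the optimal value of a nonsmooth problem over a box, and a method for computing it benefits from knowing which faces of the box can contain a solution.

This is well understood for the two outermost bounds. Hertz [12] showed that the minimum of the smallest eigenvalue and the maximum of the largest are attained at vertices. Deif [7] obtained vertex formulas for the other bounds, assuming that the eigenvectors have constant sign patterns. Without such an assumption vertices do not suffice [13,18]. Hladík et al. [13] described the boundary of the union of the eigenvalue ranges through vertices of principal submatrices, but their theorem does not cover bounds that lie inside the union. Nerantzis and Adjiman [15] gave a branch-and-bound algorithm that handles overlapping ranges. For positive off-diagonal widths, they also proved necessary conditions for a minimizer of the $k$th eigenvalue to be interior [15, Theorems 5.1 and 5.2], and based a local search on them.

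We examine how far these conditions can be strengthened. Let $2\le k\le n$, and join $i$ to $j$ when the entry $m_{ij}$ of a minimizer is an endpoint of its interval. We prove three results on this graph.

1. For *some* minimizer the graph is globally rigid in $\mathbb R^{k-2}$. No stronger property can be guaranteed, since each globally rigid graph occurs at a unique minimizer (Theorem 3.4). For $k=n$ this recovers attainment at a vertex.
2. If the off-diagonal widths are positive, the graph of *every* local minimizer contains a vertex of degree at least $k$, a complete graph $K_k$, or, when $k=3$, a cycle. All such graphs occur (Theorem 4.2). The interior minimizers considered in [15] therefore exist only for $k=1$.
3. For *generic* data, the graph of every local minimizer has maximum likelihood threshold at least $k$ (Theorem 5.2). This condition is exact for rigidity circuits (Proposition 5.3).

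To our knowledge, these links between interval eigenvalues and graph rigidity are new. The first result relies on theorems of Connelly [4], Gortler et al. [9], Connelly et al. [5] and Hendrickson [11], and on Connelly's stress argument [3]. The dimension count that follows from it is of the kind used by Pataki [16] in convex eigenvalue optimization. The second result uses a second-order test in the spirit of Connelly and Whiteley [6]. Its exceptional graphs resemble those in Brooks' theorem and in the work of Jackson and Jordán [14] on generic frameworks of bounded degree, although we have to treat nongeneric configurations. The maximum likelihood threshold comes from Gaussian graphical models [10,17], and its relation to positive semidefinite stresses is due to Bernstein et al. [1].

Section 2 contains the definitions and the rigidity theorems that we use. The three results are proved in Sections 3, 4 and 5. In Section 6 we give extremal examples and the resulting sharp counts, and Section 7 concludes.

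## 2. Preliminaries

A symmetric interval matrix $[M]$ is the set of symmetric $n\times n$ matrices $M$ with $\underline m_{ij}\le m_{ij}\le\overline m_{ij}$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. Throughout,
$$2\le k\le n,\qquad r=k-1,$$
and a *minimizer* is a matrix attaining $\underline{\lambda_k}([M])=\min_{M\in[M]}\lambda_k(M)$. Local minimizers need not be strict. Upper bounds are covered by the identity $\overline{\lambda_j}([M])=-\underline{\lambda_{n-j+1}}(-[M])$.

Lowering a diagonal entry increases no eigenvalue, so, as in [15], we take the diagonal intervals to be points. We call $[M]$ *full* if all off-diagonal widths are positive, and *uniform* if they are also equal. The full interval matrices form an open subset of $\mathbb R^{n^2}$, with the diagonal entries and the endpoints as coordinates.

**Definition 1 (active graph).** The active graph $G(M)$ of $M\in[M]$ has vertices $1,\dots,n$ and an edge $ij$, $i\ne j$, whenever $m_{ij}\in\{\underline m_{ij},\overline m_{ij}\}$.

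We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and abbreviate positive semidefinite to PSD. For a graph $G$, let $\mathcal L_G$ be the space of symmetric matrices that vanish on the diagonal and on the edges. Let $\mathcal S_G$ be its orthogonal complement among symmetric matrices, and $\pi_G$ the orthogonal projection onto $\mathcal S_G$. The smallest face of $[M]$ containing $M$ is $[M]\cap(M+\mathcal L_{G(M)})$. Its dimension is the number of non-edges of $G(M)$.

For $V\in\mathbb R^{n\times r}$ we denote the rows by $v_i^T$ and put $V^\perp=\ker V^T$. By the Courant–Fischer theorem, if $M-\mu I$ is negative semidefinite on $V^\perp$, then $\lambda_k(M)\le\mu$. The inequality is strict if it is negative definite there. Together with the spectral theorem, this gives
$$\lambda_k(M)\le\mu\iff M=\mu I+VV^T-N\ \text{ for some } V\in\mathbb R^{n\times r},\ N\succeq0. \tag{1}$$

**Definition 2 (stress).** A stress of $(G,V)$ is a matrix $\Omega=(\omega_{ij})\in\mathcal S_G$ with $\Omega V=0$.

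When $G$ and $V$ are fixed we write $R(U)=\pi_G(UV^T+VU^T)$. Then
$$\langle\Theta,R(U)\rangle=2\langle\Theta V,U\rangle\qquad(\Theta\in\mathcal S_G). \tag{2}$$

**Definition 3 (rigidity).** Let $P\in\mathbb R^{n\times d}$ be generic, meaning that its entries are algebraically independent over $\mathbb Q$. The framework $(G,P)$ is *globally rigid* if any points $q_1,\dots,q_n\in\mathbb R^d$ that satisfy $\|q_i-q_j\|=\|p_i-p_j\|$ on all edges satisfy it on all pairs. It is *infinitesimally rigid* if any vectors $u_1,\dots,u_n$ that satisfy $\langle u_i-u_j,p_i-p_j\rangle=0$ on all edges satisfy it on all pairs. The graph $G$ is *globally rigid in $\mathbb R^d$* if all its generic frameworks are. For $d=0$ we take this to mean that $G$ is connected.

**Theorem 2.1.** *Let $d\ge1$ and let $G$ have $n\ge d+2$ vertices.*

*(a) ([4,9]) If one generic framework of $G$ in $\mathbb R^d$ is globally rigid, then $G$ is globally rigid in $\mathbb R^d$.*

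*(b) ([5, Theorem 2.10]) If $G$ is globally rigid in $\mathbb R^d$, there is a generic, infinitesimally rigid framework $(G,P)$ such that $(G,[P\ \mathbf 1])$ has a PSD stress of rank $n-d-1$.*

*(c) ([11]) If $G$ is globally rigid in $\mathbb R^d$, its generic frameworks remain infinitesimally rigid after any one edge is deleted.*

**Definition 4 (maximum likelihood threshold [10,17]).** The number $\operatorname{mlt}(G)$ is the least $s$ such that, for almost every $V\in\mathbb R^{n\times s}$, the affine space $VV^T+\mathcal L_G$ contains a positive definite matrix.

## 3. The faces that have to be searched

We call $(G,V)$ *locked* if $V\in\mathbb R^{n\times r}$ has rank $r$ and no nonzero $H\in\mathcal L_G$ is negative semidefinite on $V^\perp$. We first relate this property to rigidity, and then to minimizers.

**Lemma 3.1.** *Suppose that $V\in\mathbb R^{n\times r}$ has rank $r$ and that $(G,V)$ has a PSD stress $\Omega$ of rank $n-r$. If $H\in\mathcal L_G$ is negative semidefinite on $V^\perp$, then $H=UV^T+VU^T$ for some $U$.*

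*Proof.* The range of $\Omega$ is $V^\perp$ and $\langle\Omega,H\rangle=0$, so the quadratic form of $H$ vanishes on $V^\perp$. With $\Pi=V(V^TV)^{-1}V^T$, this says that $(I-\Pi)H(I-\Pi)=0$. Take $U=(I-\Pi/2)HV(V^TV)^{-1}$. ∎

**Lemma 3.2.** *If $(G,V)$ is locked, then $G$ is globally rigid in $\mathbb R^{r-1}$. Conversely, if $G$ is globally rigid in $\mathbb R^{r-1}$, there is a locked pair $(G,V)$ with a PSD stress that is nonzero on every edge.*

*Proof.* Let $(G,V)$ be locked. The property is open in $V$: if $V_t\to V$ and $H_t\in\mathcal L_G$ has unit norm and is negative semidefinite on $V_t^\perp$, then any limit point of $H_t$ is negative semidefinite on $V^\perp$. It is also preserved under $V\mapsto DV$ for an invertible diagonal $D$, since $D\mathcal L_GD=\mathcal L_G$. After perturbing, scaling the rows and perturbing again, we may assume that $V=[P\ \mathbf 1]$ with $P$ generic.

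Let $Q$ be a configuration, in any dimension, with the same edge lengths as $P$. Put $h_{ij}=\|q_i-q_j\|^2-\|p_i-p_j\|^2$. Then $H\in\mathcal L_G$, and for $x\in V^\perp$,
$$x^THx=-2\|Q^Tx\|^2+2\|P^Tx\|^2=-2\|Q^Tx\|^2\le0.$$
Hence $H=0$. For $r\ge2$, Theorem 2.1(a) applies. For $r=1$, taking $Q$ to be the indicator vector of a component shows that $G$ is connected.

For the converse with $r\ge2$, take $V=[P\ \mathbf 1]$ and $\Omega$ from Theorem 2.1(b). Let $H\in\mathcal L_G$ be negative semidefinite on $V^\perp$, and write the rows of the matrix $U$ in Lemma 3.1 as $(-u_i^T,c_i)$. The zero diagonal of $H$ gives $c_i=\langle u_i,p_i\rangle$, so that
$$h_{ij}=\langle u_i-u_j,p_i-p_j\rangle.$$
Infinitesimal rigidity gives $H=0$, and $(G,V)$ is locked.

By Theorem 2.1(c), the functional $u\mapsto\langle u_i-u_j,p_i-p_j\rangle$ of any edge is a linear combination of those of the other edges. The Laplacian weighted by the coefficients of this dependence is a stress that is nonzero on that edge. Adding a small generic combination of these stresses to $\Omega$ keeps it positive definite on $V^\perp$ and makes it nonzero on all edges.

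For $r=1$, take $V=\mathbf 1$ and the Laplacian of $G$. Lemma 3.1 gives $h_{ij}=c_i+c_j$, and the zero diagonal forces $H=0$. ∎

Given a stress $\Omega$ of $(G,V)$ that is nonzero on every edge, and $w>0$, we define a uniform interval matrix $[M]_w$. Its diagonal is that of $VV^T$, and its other entries are
$$[m_{ij}]=\langle v_i,v_j\rangle+\begin{cases}[0,w],&\omega_{ij}>0,\\ [-w,0],&\omega_{ij}<0,\\ [-w/2,w/2],&\omega_{ij}=0.\end{cases} \tag{3}$$
The active graph of $VV^T$ in $[M]_w$ is $G$.

**Lemma 3.3.** *Let $(G,V)$ be locked, with a PSD stress $\Omega$ that is nonzero on every edge. For all sufficiently small $w$, the matrix $VV^T$ is the unique minimizer over $[M]_w$.*

*Proof.* We have $\lambda_r(VV^T)>\lambda_k(VV^T)=0$. If the claim fails, there is a sequence of nonzero matrices $H_t\to0$ with zero diagonal such that $\omega_{ij}(H_t)_{ij}\ge0$ for all $i,j$ and $\lambda_k(VV^T+H_t)\le0$.

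Let $W_t$ be the invariant subspace of $VV^T+H_t$ for its last $n-r$ eigenvalues. Because of the eigenvalue gap, $W_t\to V^\perp$. Since $VV^T\succeq0$, the matrix $H_t$ is negative semidefinite on $W_t$. A limit point $H$ of $H_t/\|H_t\|$ is therefore negative semidefinite on $V^\perp$, which contains the range of $\Omega$. Thus
$$0\ge\langle\Omega,H\rangle=\sum_{i\ne j}\omega_{ij}h_{ij}.$$
Every term is nonnegative, so $H$ vanishes on all edges. Then $0\ne H\in\mathcal L_G$, although $(G,V)$ is locked. ∎

**Theorem 3.4.** *Let $2\le k\le n$.*

*(a) Every $n\times n$ symmetric interval matrix has a minimizer of $\lambda_k$ whose active graph is globally rigid in $\mathbb R^{k-2}$.*

*(b) Let $G$ be a graph on $n$ vertices that is globally rigid in $\mathbb R^{k-2}$. There is a uniform interval matrix whose minimizer is unique and has active graph $G$. For all interval matrices sufficiently close to it, the active graph of every minimizer is a subgraph of $G$.*

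*Proof.* (a) Choose a minimizer $M$ whose active graph $G$ has as many edges as possible. Let the columns of $V$ be orthonormal eigenvectors for $\lambda_1(M),\dots,\lambda_r(M)$. Suppose that some nonzero $H\in\mathcal L_G$ is negative semidefinite on $V^\perp$. Then $\lambda_k(M+tH)\le\lambda_k(M)$ for all $t\ge0$. The largest $t$ with $M+tH\in[M]$ gives a minimizer with an additional active entry, which is impossible. So $(G,V)$ is locked, and Lemma 3.2 applies.

(b) The first statement follows from Lemmas 3.2 and 3.3. If a sequence of interval matrices converges to this example, every limit point of their minimizers is a minimizer of the example and so equals $VV^T$. The entries on non-edges of $G$ are therefore eventually inactive. ∎

Thus a graph is the active graph of a unique minimizer if and only if it is globally rigid in $\mathbb R^{k-2}$.

## 4. Conditions that hold at every local minimizer

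A minimizer that is not unique can have far fewer active entries. The following lemma lets us extend small examples.

**Lemma 4.1.** *Let $A^*$ minimize $\lambda_k$ over an $m\times m$ interval matrix $[A]$, where $k\le m\le n$. Let $[M]$ have leading block $[A]$. Suppose that its other diagonal entries are smaller than $\lambda_k(A^*)$ and that its other off-diagonal intervals contain $0$ in their interiors. Then $[M]$ has a minimizer whose active graph is $G(A^*)$ together with $n-m$ isolated vertices.*

*Proof.* By Cauchy interlacing, $\lambda_k\ge\lambda_k(A^*)$ on $[M]$. Equality holds at $A^*\oplus D$, where $D$ is the diagonal matrix of the remaining diagonal entries. ∎

**Theorem 4.2.** *Let $2\le k\le n$. For a graph $G$ on $n$ vertices, the following are equivalent.*

*(i) $G$ is the active graph of a local minimizer of $\lambda_k$ over a full interval matrix.*

*(ii) $G$ is the active graph of a global minimizer of $\lambda_k$ over a uniform interval matrix.*

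*(iii) $G$ has a vertex of degree at least $k$, or $G$ contains $K_k$, or $k=3$ and $G$ contains a cycle.*

*Proof.* Clearly (ii) implies (i).

**(iii) implies (ii).** Suppose that $M^*$ is a minimizer over a full interval matrix and that $G(M^*)\subseteq G$. Shrink every off-diagonal interval to a common small width, keeping $m^*_{ij}$ as an endpoint on the edges of $G$ and as the midpoint elsewhere. This gives (ii). By Lemma 4.1 it therefore suffices to realize $K_k$, the cycles for $k=3$, and the star with $k$ leaves, each on its own vertex set.

The graph $K_k$ is globally rigid in $\mathbb R^{k-2}$, and cycles are globally rigid in $\mathbb R$ (see also Example 1). Theorem 3.4(b) covers these cases.

For the star, let $J$ be the $k\times k$ matrix of ones and $B_0=(I-2J)^{-1}$. Every symmetric $B$ near $B_0$ has $k-1$ positive eigenvalues, and $B^{-1}$ has negative entries. Consider
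$$M=\begin{pmatrix}0&h^T\\h&B\end{pmatrix},\qquad h\in[0,1]^k,$$
with $B$ in a small full interval matrix centred at $B_0$. The Schur complement $-h^TB^{-1}h$ is nonnegative. Hence $M$ has at least $k$ nonnegative eigenvalues, that is, $\lambda_k(M)\ge0$. Equality holds at $h=0$, $B=B_0$, where the active graph is the star.

**(i) implies (iii).** Let $M^*$ be a local minimizer with active graph $G$, and assume that all degrees in $G$ are at most $r$. After shifting the diagonal, $\lambda_k(M^*)=0$. Choose a relatively open neighbourhood $\mathcal U$ of $M^*$ in $[M]$ on which $\lambda_k\ge0$ and all active graphs are subgraphs of $G$.

Call $(V,N)$ *admissible* if $V\in\mathbb R^{n\times r}$, $N\succeq0$ and $VV^T-N\in\mathcal U$. Such pairs exist by (1). Fix one for which the rank of $N$ is largest, and put $M=VV^T-N$ and $F=G(M)\subseteq G$. From now on, neighbours are taken in $F$.

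*Step 1: $(F,V)$ has a nonzero PSD stress $\Omega$ with $\Omega N=0$.*

Let $Z=V^\perp\cap\ker N$. Suppose that some $H\in\mathcal L_F$ is negative definite on $Z$; this includes the case $Z=\{0\}$. On the compact set of unit vectors $x\in V^\perp$ with $x^THx\ge0$, the form $x^TNx$ is bounded away from zero. Hence $-N+tH$ is negative definite on $V^\perp$ for small $t>0$. This gives $\lambda_k(M+tH)<0$, although $M+tH\in\mathcal U$.

The restrictions to $Z$ of the forms in $\mathcal L_F$ thus make up a subspace that misses the open cone of negative definite forms. Separation gives a nonzero PSD matrix $\Omega$ with range in $Z$ that is orthogonal to $\mathcal L_F$, as required.

*Step 2: if $\omega_{ii}>0$, then $i$ has exactly $r$ neighbours $j$, their vectors $v_j$ form a basis of $\mathbb R^r$, and $\omega_{ij}\ne0$ for each of them.*

Since $\Omega N=0$ and $\Omega e_i\ne0$, the coordinate vector $e_i$ is not in the range of $N$. Row $i$ of $\Omega V=0$ reads
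$$\omega_{ii}v_i+\sum_{j\sim i}\omega_{ij}v_j=0. \tag{4}$$

Suppose that the claim fails. If the vectors of the neighbours do not span $\mathbb R^r$, choose a unit vector $u$ orthogonal to all of them. Otherwise there are exactly $r$ neighbours, and $\omega_{il}=0$ for some neighbour $l$. In that case choose a unit vector $u$ orthogonal to the vectors of the other $r-1$ neighbours. In both cases (4) gives $\langle u,v_i\rangle=0$. Set
$$V'=V+te_iu^T,\qquad N'=N+t^2e_ie_i^T.$$
The matrix $V'V'^T-N'$ differs from $M$ only in the off-diagonal entries of row and column $i$, which change by $t\langle u,v_j\rangle$. At most one of the active entries $m_{ij}$ changes, and its interval has positive width. So $(V',N')$ is admissible for small $t\neq0$ of a suitable sign. Since $N'$ has larger rank than $N$, this is a contradiction.

As $\Omega$ is PSD, $\omega_{ij}\ne0$ implies $\omega_{jj}>0$. Hence $F$ has an $r$-regular component $S$, at every vertex of which Step 2 applies. If $r=1$ this component is $K_2$, and if $r=2$ it is a cycle. We may therefore assume $r\ge3$. We replace $\Omega$ by its block on $S$, extended by zeros, which is again a PSD stress.

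*Step 3: if $U$ has zero rows outside $S$ and $R(U)=\pi_F(UV^T+VU^T)=0$, then $\Omega U=0$.*

Let $\mathcal T$ consist of the matrices in $\mathcal S_F$ that vanish outside $S\times S$. By Step 2, the vectors of a vertex of $S$ and its neighbours satisfy only one linear dependence, up to scale. So each row of a stress $\Theta\in\mathcal T$ is a multiple of the same row of $\Omega$. By symmetry the multipliers agree along edges, and $\Theta$ is a multiple of $\Omega$. By (2), $R$ therefore maps the matrices with zero rows outside $S$ onto $\{X\in\mathcal T:\langle\Omega,X\rangle=0\}$.

Suppose that $\Omega U\ne0$, so that $\tau=\langle\Omega,UU^T\rangle/\operatorname{tr}\Omega>0$. Let $I_S$ be the diagonal indicator matrix of $S$. There is a $Y$, with zero rows outside $S$, such that $R(Y)=\tau I_S-\pi_F(UU^T)$. For $V_t=V+tU+t^2Y$ we obtain
$$D_t:=\pi_F(V_tV_t^T-VV^T)=t^2\tau I_S+O(t^3),\qquad D_t\in\mathcal T.$$
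For small $t\ne0$, the matrix $D_t$ is PSD and its range contains $e_i$ for all $i\in S$. Moreover, $V_tV_t^T-(N+D_t)$ lies in $M+\mathcal L_F$ and tends to $M$. So $(V_t,N+D_t)$ is admissible, and $N+D_t$ has larger rank than $N$. This contradiction proves the claim.

*Step 4: the component $S$ is complete.*

Let $C$ be any shortest cycle in $S$, of length $g$. It has no chords. Orient it, and write $i^+$ and $i^-$ for the successor and predecessor of $i$. Put $u_i=0$ for $i\notin C$. For $i\in C$, use the basis in Step 2 to define $u_i$ by
$$\langle u_i,v_{i^+}\rangle=\frac1{\omega_{ii^+}},\qquad\langle u_i,v_{i^-}\rangle=-\frac1{\omega_{ii^-}},$$
and $\langle u_i,v_j\rangle=0$ for the other neighbours $j$. Equation (4) gives $\langle u_i,v_i\rangle=0$, and $\langle u_i,v_j\rangle+\langle u_j,v_i\rangle=0$ on every edge. So $R(U)=0$, and $\Omega U=0$ by Step 3.

Take any $a\in C$, and put $b=a^+$, $c=b^+$ and $z=Uv_a$. Then $\Omega z=0$, the vector $z$ is supported on $C$, and $z_a=0\ne z_b$. Row $b$ of $\Omega z=0$ gives $z_c\ne0$.

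Suppose that $g\ge4$. Since $r\ge3$, the vertex $c$ has a neighbour $x\notin C$. Row $x$ of $\Omega z=0$ shows that $x$ has a second neighbour $c'\in C$ with $z_{c'}\ne0$. Let $\ell\le g/2$ be the distance from $c$ to $c'$ along $C$. There is a cycle of length $\ell+2$ through $x$, so $g\le\ell+2$. This forces $g=4$ and $\ell=2$. But then $c'=a$, which contradicts $z_a=0$.

Hence $g=3$, and the construction applies to every triangle $abc$ in $S$. The support of $z$ is then $\{b,c\}$, so columns $b$ and $c$ of $\Omega$ are proportional. The supports of these columns are the closed neighbourhoods of $b$ and $c$. Thus two vertices of a common triangle have the same closed neighbourhood. Fix a triangle $abc$. Every neighbour of $a$ other than $b$ is adjacent to $b$, so every neighbour of $a$ lies in a triangle with $a$ and shares its closed neighbourhood. It follows that $S$ is $K_{r+1}=K_k$. ∎

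In particular, for $k\ge2$ a full interval matrix has no interior local minimizer. For $k=1$ interior minimizers do exist. If the diagonal is zero and all other entries are $[-1,1]$, then every matrix has trace zero and $M=0$ minimizes $\lambda_1$.

## 5. Generic interval matrices

The star example uses special values of the endpoints. We now show that a much stronger condition holds for almost all data.

**Lemma 5.1.** *Let $\mathcal A_G$ be the set of $A\in\mathcal S_G$ for which $\lambda_k$ has a local minimizer on $A+\mathcal L_G$. If $\mathcal A_G$ has an interior point, then $(G,V)$ has a nonzero PSD stress for all $V$ in some nonempty open subset of $\mathbb R^{n\times r}$.*

*Proof.* The set $\mathcal A_G$ is semialgebraic. By semialgebraic choice [8, Chapter 6], there are semialgebraic functions $M(A)\in A+\mathcal L_G$ and $\rho(A)>0$ such that $M(A)$ minimizes $\lambda_k$ among the points of $A+\mathcal L_G$ within distance $\rho(A)$ of it. Put $\phi(A)=\lambda_k(M(A))$. These three functions are $C^2$ on some nonempty open set $O\subseteq\mathcal A_G$ [8, Chapter 7]. After shrinking $O$, the gradient $\Omega(A)=\nabla\phi(A)\in\mathcal S_G$ is a matrix of constant rank.

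By continuity of $M(\cdot)$ and $\rho$, for each $A\in O$,
$$\phi(\pi_GX)\le\lambda_k(X)\quad\text{for all symmetric }X\text{ near }M(A), \tag{5}$$
with equality at $M(A)$. Taking $X=M(A)-txx^T$ with small $t>0$ shows that $\Omega(A)\succeq0$. Taking $X=M(A)+tI$ with small $t$ of either sign shows that $\operatorname{tr}\Omega(A)=1$.

Fix $A_0\in O$. Put $\mu=\phi(A_0)$ and $\Omega_0=\Omega(A_0)$, and let $\mathcal H$ be the Hessian of $\phi$ at $A_0$, a self-adjoint operator on $\mathcal S_G$. Write $M(A_0)=\mu I+VV^T-N$ as in (1). By (1) and (5), the function $Y\mapsto\phi(\pi_G(\mu I+YY^T-N))$ has a local maximum at $V$. Expanding it along $Y=V+tU$ gives $\Omega_0V=0$ at first order. At second order it gives
$$\langle\Omega_0,UU^T\rangle+\tfrac12\langle\mathcal H(R(U)),R(U)\rangle\le0\quad\text{for all }U. \tag{6}$$

We claim that for every $T\in\mathbb R^{n\times r}$ there is a $B\in\mathcal S_G$ with
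$$\mathcal H(B)V=-\Omega_0T. \tag{7}$$
Indeed, let $U$ be orthogonal to all matrices $\mathcal H(B)V$. By (2) and self-adjointness, $\mathcal H(R(U))=0$. Then (6) and $\Omega_0\succeq0$ give $\Omega_0U=0$, so $U$ is orthogonal to $\Omega_0T$. This proves (7).

Let $\Pi(A)$ be the orthogonal projector onto $\ker\Omega(A)$. It is $C^1$ because the rank is constant. Consider the map $\Phi(A,Y)=\Pi(A)Y$, which sends $(A_0,V)$ to $V$. Given $T$, choose $B$ as in (7), and let $\dot\Pi$ be the derivative of $\Pi$ at $A_0$ in the direction $B$. Differentiating $\Omega(A)\Pi(A)V=0$ yields
$$\Omega_0\dot\Pi V=-\mathcal H(B)V=\Omega_0T.$$
So the columns of $T-\dot\Pi V$ lie in $\ker\Omega_0$, and the derivative of $\Phi$ in the direction $(B,T-\dot\Pi V)$ equals $T$.

Thus $\Phi$ is a submersion at $(A_0,V)$, and its image contains a neighbourhood of $V$. Each matrix $\Phi(A,Y)$ has the nonzero PSD stress $\Omega(A)$. ∎

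**Theorem 5.2.** *Let $2\le k\le n$. For all full $n\times n$ interval matrices outside the zero set of a nonzero polynomial, the active graph $G$ of every local minimizer of $\lambda_k$ satisfies $\operatorname{mlt}(G)\ge k$. Moreover, $G$ has a subgraph of minimum degree at least $k-1$, and hence at least $\binom k2$ edges.*

*Proof.* If $M^*$ is a local minimizer with active graph $G$, then $\pi_GM^*\in\mathcal A_G$. The matrix $\pi_GM^*$ consists of the diagonal entries and one endpoint for each edge, which are distinct coordinates of the data. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. There are finitely many graphs and choices of endpoints. Outside one such zero set, therefore, only graphs satisfying the hypothesis of Lemma 5.1 occur.

Let $G$ be such a graph. Let $V$ belong to the open set given by the lemma, with nonzero PSD stress $\Omega$, and let $V'$ consist of its first $s\le r$ columns. Then $\Omega$ is orthogonal to $V'V'^T+\mathcal L_G$, so this space contains no positive definite matrix. The matrices $V'$ fill an open set, and so $\operatorname{mlt}(G)>r$.

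Finally, choose $V$ in the open set so that any $r$ of its rows are independent. Each nonzero row of $\Omega$ then has at least $r+1$ nonzero entries. The vertices with $\omega_{ii}>0$ therefore induce a subgraph of minimum degree at least $r$. ∎

We have a converse for the following class. Call $G$ a *circuit* if, for almost every $V\in\mathbb R^{n\times r}$, the stresses of $(G,V)$ form a line spanned by a matrix that is nonzero on every edge. For $k\ge3$ these are, up to isolated vertices, the circuits of the generic rigidity matroid in $\mathbb R^{k-2}$ (see [1, Section 3.1] for the correspondence between the stresses).

**Proposition 5.3.** *A circuit $G$ is the active graph of a local minimizer of $\lambda_k$ throughout some nonempty open set of full interval matrices if and only if $\operatorname{mlt}(G)\ge k$.*

*Proof.* Necessity follows from Theorem 5.2. Suppose that $\operatorname{mlt}(G)>r$. For a set of $V$ of positive measure, $VV^T+\mathcal L_G$ misses the positive definite cone. Separation gives a nonzero PSD matrix $\Omega\in\mathcal S_G$ with $\langle\Omega,VV^T\rangle\le0$, and such a matrix is a stress. All the sets involved are semialgebraic. Hence there is an open ball $O$ of matrices of rank $r$ on which the stresses are the multiples of a PSD matrix $\Omega(V)$ of trace one, nonzero on every edge. This matrix is continuous in $V$, so its signs on the edges are constant.

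Fix $V_0\in O$ and form $[M]_1$ from $V_0$ and $\Omega(V_0)$ as in (3). By (2), the image of $R$ at $V_0$ is the hyperplane of $\mathcal S_G$ orthogonal to $\Omega(V_0)$, which does not contain $I$. So $(V,\mu)\mapsto\pi_G(\mu I+VV^T)$ is a submersion at $(V_0,0)$. Every $[M]$ near $[M]_1$ therefore contains a matrix $M=\mu I+VV^T$, with $V\in O$, at which the same endpoints are active as at $V_0V_0^T$.

Suppose that $M'\in[M]$ is near $M$ and $\lambda_k(M')<\mu=\lambda_k(M)$. Project the columns of $V$ onto the invariant subspace of the first $r$ eigenvalues of $M'$. This gives $V'\in O$ such that $M'-\mu I$ is negative definite on $V'^\perp$. Consequently,
$$0>\langle\Omega(V'),M'-\mu I\rangle=\langle\Omega(V'),M'-M\rangle+\langle\Omega(V'),VV^T\rangle.$$
The first term on the right is nonnegative by the choice of endpoints in (3), and the second because both matrices are PSD. So $M$ is a local minimizer. ∎

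## 6. Results for particular graphs

### 6.1 Example 1: a face of the largest necessary dimension

Let $3\le k\le n$, $m=n-k+3$ and $\theta=\pi/m$. Let $G$ consist of a cycle on $1,\dots,m$ and $k-3$ further vertices, each adjacent to all other vertices. It has
$$\frac{m(m-3)}2=\frac{(n-k)(n-k+3)}2 \tag{8}$$
non-edges. We construct an interval matrix whose unique minimizer has active graph $G$, without using Theorem 2.1.

Let $V_0\in\mathbb R^{m\times2}$ have rows $(\cos j\theta,\sin j\theta)$, $j=1,\dots,m$. Let $\Omega_0$ be symmetric, with diagonal entries $2\cos\theta$, entries $-1$ in positions $(j,j+1)$, entry $+1$ in position $(1,m)$, and zeros on the remaining pairs. Then $\Omega_0V_0=0$. The eigenvalues of $\Omega_0$ are $2\cos\theta-2\cos((2l+1)\theta)$, $0\le l<m$, so it is PSD of rank $m-2$. With $J$ the $m\times(k-3)$ matrix of ones, put
$$V=\begin{pmatrix}V_0&J\\0&I\end{pmatrix},\qquad\Omega=\begin{pmatrix}I\\-J^T\end{pmatrix}\Omega_0\begin{pmatrix}I&-J\end{pmatrix}.$$
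Then $\Omega$ is a PSD stress of $(G,V)$. The entries of $\Omega_0\mathbf 1$ are $2\cos\theta$ or $2\cos\theta-2$. They are nonzero, and hence $\mathbf 1^T\Omega_0\mathbf 1>0$. So $\Omega$ is nonzero on every edge.

Let $H\in\mathcal L_G$ be negative semidefinite on $V^\perp=\{(x,-J^Tx):x\in V_0^\perp\}$. Only its leading $m\times m$ block can be nonzero, and by Lemma 3.1 this block equals $UV_0^T+V_0U^T$. The zero diagonal gives $u_j=t_j(-\sin j\theta,\cos j\theta)$ for scalars $t_j$, so that
$$h_{ij}=(t_i-t_j)\sin((j-i)\theta).$$
Since $h_{j,j+1}=0$, all $t_j$ are equal and $H=0$. Thus $(G,V)$ is locked.

By Lemma 3.3, for small $w$ the unique minimizer over (3) lies in the relative interior of a face of dimension (8).

### 6.2 Example 2: the index-1 test

The test used in [15] to exclude index-1 saddle points requires $\overline{\lambda_{n-1}}$, which corresponds to $k=2$. By Theorem 3.4(a), this bound is attained on a face obtained by choosing a spanning tree and one endpoint on each of its edges. There are $2^{n-1}n^{n-2}$ such faces.

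None of them can be dropped from this list. Theorem 3.4(b) realizes each tree at a unique minimizer, and conjugation by diagonal sign matrices then produces every choice of endpoints on that tree.

### 6.3 Example 3: graphs that occur only for special data

Planar graphs have maximum likelihood threshold at most $4$ [10], and so does $K_{5,5}$ [2]. Take $k=5$. By Theorem 4.2, both $K_{5,5}$ and every planar graph with a vertex of degree at least $5$ are active graphs of minimizers. By Theorem 5.2, none of them occurs for generic data. In the case of $K_{5,5}$, the minimum degree condition alone would not show this.

### 6.4 The number of active entries

**Corollary 6.1.** *The numbers in Table 1 are lower bounds on the number of edges of the active graph. Each is best possible, and those in the last two rows are best possible on nonempty open sets of interval matrices.*

**Table 1.** Guaranteed number of entries $m_{ij}$, $i<j$, at an endpoint.

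| Guarantee | $k=2$ | $3\le k<n$ | $k=n$ |
|---|---|---|---|
| Every local minimizer, $[M]$ full | $1$ | $k$ | $\binom n2$ |
| Every local minimizer, $[M]$ generic | $1$ | $\binom k2$ | $\binom n2$ |
| Some minimizer, $[M]$ arbitrary | $n-1$ | $(k-2)n-\binom{k-1}2+1$ | $\binom n2$ |

*Proof.* The first row lists the least number of edges in a graph satisfying Theorem 4.2(iii).

The second row follows from Theorem 5.2. For sharpness, apply Lemma 4.1 with $m=k$. Its hypotheses hold on an open set of full interval matrices.

For the third row, the proof of Theorem 3.4(a) gives a minimizer with a locked pair $(G,V)$. If $k=2$, then $G$ is connected and has at least $n-1$ edges. In general, restriction to $V^\perp$ embeds $\mathcal L_G$ as a proper subspace of the quadratic forms on $V^\perp$. Hence
$$\dim\mathcal L_G\le\binom{n-k+2}2-1=\frac{(n-k)(n-k+3)}2.$$
Subtracting from $\binom n2$ gives the entries for $k\ge3$. Sharpness on an open set follows from Theorem 3.4(b), applied to a tree or to the graph of Example 1. ∎

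For $3\le k<n$, a method that inspects only faces of dimension less than (8) therefore misses $\underline{\lambda_k}$ on an open set of inputs. This includes the enumeration of all vertices. For the same $k$ and a full interval matrix, a local search such as [15, Algorithm 3] has not reached a local minimizer if it stops with fewer than $k$ active entries.

## 7. Conclusions

We have described the active graphs of minimizers of $\lambda_k$ for $2\le k\le n$. Global rigidity in $\mathbb R^{k-2}$ is exactly what can be guaranteed for one minimizer. For positive off-diagonal widths, the condition of Theorem 4.2 is exactly what can be guaranteed for all of them, and it excludes interior solutions. For generic data the maximum likelihood threshold of the active graph is at least $k$. In each setting the resulting number of active entries is sharp.

Two questions remain. We have proved the converse of Theorem 5.2 only for circuits, and we do not know whether it holds for all graphs. For $3\le k<n$, we have also not determined which choices of lower and upper endpoints are needed on a given globally rigid graph.
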